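# Recovery without Depth: A Square-Root Width Threshold in Compressed Low-Rank Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep overparameterized factorization can be compressed into a small deep core between two slowly trained outer factors. This design underlies compressed deep matrix completion and Deep LoRA, and its resistance to overfitting is credited to depth and small initialization. We show that it needs neither when the outer factors are slow enough. What matters is how the size $k^2$ of the core compares with the number $m$ of observations. For Gaussian measurements and warm-started subspaces, there is a sharp transition at $k=\sqrt m$. Below it, gradient flow converges exponentially fast to the exact ground truth. Above it, the core interpolates the data and the error in the initial subspaces is never corrected. For completion of a $d\times d$ matrix, we locate the same transition up to logarithmic factors when the rank, coherence and condition number are bounded. In particular, an unregularized model with $d^{3/2}$ trainable parameters recovers the matrix exactly from $d\,\mathrm{polylog}\,d$ entries. The results hold at every core depth, including one, and for all initialization scales whose minimum is attained by a single layer.

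## 1 Introduction

Overparameterized factorizations can fit partial observations of a low-rank matrix in many ways, and most of these fits are wrong. The usual explanation for why gradient descent (GD) selects a good one is that small initialization biases it toward low rank, and that depth strengthens this bias (Arora et al., 2019).

Yaras et al. (2024) made this approach inexpensive. They replace a full-width deep factorization by
$$X=U\,W_L\cdots W_1V^\top,\qquad U,V\in\mathbb R^{d\times k},\quad W_l\in\mathbb R^{k\times k}.\tag{1}$$
The outer factors $U,V$ are built from the initial gradient, and their learning rate is multiplied by a small factor $\gamma$. The compressed model is meant to follow the full-width trajectory and so inherit the benefits of depth.

However, (1) has a feature that the full-width network lacks: two layers that start at unit scale and move slowly. This leads to our question. *Once a factorization has been compressed, does it still need depth to avoid overfitting, and how wide can it be?*

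In this work, we show that slow outer factors are a regularizer in their own right. The gradient of an outer factor is multiplied by the core. Spare directions, on which the core is small, therefore hardly move. For a target of rank $r$, the model then behaves as if it had about $2dr+k^2$ parameters, although it has more than $2dk$. The transition occurs at $k^2\approx m$, far beyond the point $2dk\approx m$ where parameters outnumber observations.

**Contributions.**

- **A sharp threshold.** For Gaussian measurements, exact recovery holds for $k^2\le(1-o(1))m$ when $m\gg rd$, and fails for $k^2\ge m$ (Theorem 2.1).
- **Exact overparameterized completion.** With bounded rank, coherence and condition number, $(d+k^2)\,\mathrm{polylog}\,d$ entries suffice, and the $k^2$ term is necessary up to logarithms (Theorem 3.1). There is no penalty, projection, sample splitting, early stopping or smallness condition on the initialization.

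**Related Works.** The model (1) also appears in Yaras et al. (2023) and Kwon et al. (2023). Guarantees for overparameterized recovery are mostly of two kinds.

The first kind uses small initialization (Li et al., 2018; Stöger and Soltanolkotabi, 2021). For completion, the closest result is that of Ma and Fattahi (2024), who treat positive semidefinite targets. These results allow any width and need no accurate initial estimate. They bound the error at a stopping time, and the bound is tied to the initialization scale.

The second kind gives exact convergence for matrix sensing (Xiong et al., 2024; Wei et al., 2025; Chen et al., 2026). Wei et al. use a three-factor model close to (1) with $L=1$. These works need at least order $dk$ measurements, enough to make the rank-$k$ interpolant unique. Hou et al. (2025) and Wei et al. (2026) test three-factor models on completion numerically.

To our knowledge, exact recovery from one fixed initialization with $m\ll dk$ is new, as is the threshold $k\approx\sqrt m$. At the exact rank $k=r$, far better dependence on $r$ is known (Chen et al., 2020; Cai et al., 2026), and we do not optimize it.

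Our proofs borrow the reduced loss of OptSpace (Keshavan et al., 2010), convergence through imbalance (Min et al., 2023), path-length bounds (Oymak and Soltanolkotabi, 2019), and the leave-one-out method (Abbe et al., 2020; Ma et al., 2020).

## 2 Warm-up Study: Gaussian Measurements

We begin with Gaussian measurements, where the argument is short and gives the exact constant.

### 2.1 Basic Setup

Let $\Phi=U_\star\Sigma V_\star^\top\in\mathbb R^{d\times d}$ have rank $r\le k\le d$, with $\sigma_1(\Phi)=1$ and $\sigma_r(\Phi)=1/\kappa$. Write $\theta=(U,V)$ and $S=W_L\cdots W_1$. For a linear measurement map $\mathcal A$, we study the gradient flow
$$\dot W_l=-\nabla_{W_l}\ell,\qquad \dot\theta=-\gamma\nabla_\theta\ell,\qquad \ell=\tfrac12\|\mathcal A(USV^\top-\Phi)\|^2 ,\tag{2}$$
where $\gamma>0$. Outputs of $\mathcal A$ always carry the Euclidean norm. The initial loss is $\ell_0$.

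The initial outer factors $\theta_0=(U_0,V_0)$ have orthonormal columns, and $W_l(0)$ is $\epsilon_l\ge0$ times an orthogonal matrix. We assume throughout that the smallest scale is attained at a single index $l_*$, so that
$$\lambda:=\prod_{l\ne l_*}(\epsilon_l^2-\epsilon_{l_*}^2)>0 .$$
For $L=1$ this is no restriction, and $\lambda=1$. For $L\ge2$ it covers almost every choice of scales, including the LoRA convention of starting one factor at zero. It excludes exactly equal scales.

The error of the initial subspaces is
$$\beta:=\min_S\|U_0SV_0^\top-\Phi\|_F .$$
We say that the flow **interpolates in place** if, for all sufficiently small $\gamma$, it converges to a point of zero loss, and
$$\liminf_{\gamma\to0}\|X(\infty)-\Phi\|_F\ge\beta .$$
In that case even unlimited training time fails to correct the initial subspaces.

### 2.2 Main Theorem

**Theorem 2.1.** *Let $\mathcal A(Z)=m^{-1/2}(\langle A_j,Z\rangle)_{j\le m}$, where the $A_j$ have independent standard Gaussian entries and are independent of $\theta_0$.*

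*(a) For each $\alpha\in(0,1)$ there are $c,C>0$, depending only on $\alpha$, with the following property. Suppose that*
$$k^2\le(1-\alpha)m,\qquad m\ge Crd,\qquad \beta\le c/\kappa .$$
*Then with probability at least $1-2e^{-cm}$, for every depth, all scales as above and every $\gamma\le c\lambda/(\kappa^4(1+\ell_0)^2)$,*
$$\|X(t)-\Phi\|_F\le e^{-c\gamma(t-t_1)/\kappa^2}\qquad\text{for all }t\ge t_1:=(\gamma\lambda)^{-1/2}.$$

*(b) If $k^2\ge m$, then almost surely the flow interpolates in place.*

We note three consequences.

- **The threshold does not see depth.** Depth and scales affect the permitted $\gamma$ and the training time. They do not affect the number of measurements or the limit $X(\infty)$ in (a). For $L=1$ and $S(0)=0$ we have $\ell_0=O(r)$, so $\gamma$ can be chosen independently of $d$ and $k$.

- **The rank need not be known.** Let $Y=\mathcal A_0^*\mathcal A_0\Phi$ come from a separate batch of $m_0\ge d$ measurements. The standard net bound gives $\|Y-\Phi\|=O(\sqrt{rd/m_0})$ with high probability. If the ranges of $U_0,V_0$ contain the top $r$ singular vectors of $Y$, then $\beta\le4\sqrt r\,\|Y-\Phi\|$. Thus $m_0=O(\kappa^2r^2d)$ suffices for the construction of Yaras et al., with any overestimate of the rank that respects the bound on $k$.

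- **A familiar scale in the opposite role.** For Burer–Monteiro factorizations of semidefinite programs, width of order $\sqrt m$ generically removes spurious local minima (Boumal et al., 2016). Here it is the width at which recovery ends.

**A sketch of analysis.** The core first fits the data as well as the current subspaces allow. If $k^2\ge m$, it leaves no residual to move the outer factors. Otherwise, the error is a core matrix plus a matrix of rank at most $2r$, and this family has Gaussian width at most $k+4\sqrt{rd}$. Moving the outer factors slightly in Frobenius norm changes its members slightly in *nuclear* norm. Injectivity therefore survives without any isometry property at rank $k$. A gradient inequality then shows that the outer factors do move only slightly. The proof is in Appendix A.2.

## 3 Application: Matrix Completion

We now turn to the problem for which (1) was designed. Let $\Omega\in\{0,1\}^{d\times d}$ have independent Bernoulli$(p)$ entries, and put
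$$\mathcal A(Z)=p^{-1/2}\,\Omega\odot Z,\qquad m=pd^2 .$$
Assume that the rows of $U_\star$ and $V_\star$ have norm at most $\sqrt{\mu r/d}$.

Overfitting is possible as soon as $k>r$. If $(i,j)$ is unobserved, then $\Phi+s\,e_ie_j^\top$ has zero loss and lies in the model for every $s$.

**Constructing the outer factors.** Let $\hat U,\hat V$ be orthonormal bases of the top-$r$ singular subspaces of $Y=\Omega\odot\Phi/p$. Let $G,H\in\mathbb R^{d\times(k-r)}$ have independent $N(0,1/d)$ entries, independent of $\Omega$. We take $U_0,V_0$ to be any orthonormal bases of the ranges of $[\hat U,G]$ and $[\hat V,H]$.

For $k=2r$, this covers the construction of Yaras et al. from Haar orthogonal weights, applied to the rank-$r$ truncation of their approximate initial gradient. That construction yields the ranges of $[\hat U,Q\hat V]$ and $[\hat V,Q^\top\hat U]$ for a Haar matrix $Q$. Their joint law is invariant under separate rotations fixing $\hat U$ and $\hat V$, so it agrees with ours.

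**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following hold for $d\ge3$ and $K=2\mu\kappa r\log d$, each with probability at least $1-1/d$.*

*(a) Suppose $m\ge K^C(d+k^2)$. Then for every depth, all scales as in Section 2.1 and every $\gamma\le\lambda/(K^Cd\,(1+\ell_0))$,*
$$\|X(t)-\Phi\|_F\le e^{-c\gamma(t-t_1)/\kappa^2}\qquad\text{for all }t\ge t_1:=C\kappa^2\gamma^{-1}\log d .$$

*(b) Suppose $m\ge d$ and $(k-r)^2\ge Cm\log d$. Then the flow interpolates in place.*

- **Compression can beat the network it compresses.** For $L=1$, the full-width model is a single unconstrained matrix, and training never changes its unobserved entries. Its compression recovers all of them.

- **Parameters can far outnumber observations.** Take $k=\lceil\sqrt d\,\rceil$ and bounded $\mu,\kappa,r$. Each row of $U$ then has about $\sqrt d$ unknowns but only $\mathrm{polylog}\,d$ observations, and recovery is still exact.

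- **Discrete steps.** In both theorems, exact recovery carries over to GD with sufficiently small step size (Appendix A.5).

**A sketch of analysis.** For small $\gamma$, the outer factors follow the gradient flow of the loss minimized over $S$. We must show that no row develops a large error. The usual leave-one-out argument relies on contraction toward the target, which is unavailable in the spare directions. We show instead that the reduced loss is almost convex near the trajectory, so that nearby trajectories barely separate. We also leave out a row of the *initialization* together with a row of the mask. This is what makes the width cost $k^2$ samples rather than $dk$. The proof is in Appendices A.3 and A.4.

## 4 Conclusion & Future Directions

With slow outer factors, a compressed factorization recovers a low-rank matrix exactly up to width about $\sqrt m$, and a single core layer suffices. Two regimes remain open.

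**Equal scales and faster outer factors.** The experiments of Yaras et al. use equal small scales and a moderate $\gamma$, which our theorems do not cover. There the outer factors can adapt while a deep core is still learning one mode at a time. Depth may then extend recovery past $\sqrt m$.

**Spare directions chosen from the data.** Our spare directions are random or come from a separate batch. Taking them from the trailing singular vectors of the training gradient breaks the independence that both proofs use. We do not know the threshold in that case.

## A Proofs

Write
$$\Delta=X-\Phi,\qquad e=\|\mathcal A\Delta\|,\qquad R=\mathcal A^*\mathcal A\Delta,\qquad E=U^\top RV .$$
Then $\nabla_S\ell=E$ and $\nabla_\theta\ell=(RVS^\top,R^\top US)$.

The flow conserves $W_{l+1}^\top W_{l+1}-W_lW_l^\top=(\epsilon_{l+1}^2-\epsilon_l^2)I$. Since the layers are square, $\sigma_{\min}(W_l)^2-\epsilon_l^2$ is independent of $l$, and hence is at least $-\epsilon_{l_*}^2$. This gives $\|\nabla_{W_{l_*}}\ell\|_F^2\ge\lambda\|E\|_F^2$. Consequently
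$$-\dot\ell=\sum_l\|\dot W_l\|_F^2+\gamma^{-1}\|\dot\theta\|_F^2\ \ge\ \lambda\|E\|_F^2+\gamma\|\nabla_\theta\ell\|_F^2 .\tag{3}$$
The equality also rules out finite-time blow-up.

### A.1 Two deterministic lemmas

For $0<a\le1$, call $(\theta,S)$ **$a$-good** if the singular values of $U$ and $V$ lie in $[\frac12,2]$ and
$$\kappa\|\Delta\|_F\le1,\qquad e\ge a\|\Delta\|_F,\qquad \|\mathcal A(\Delta\Phi^+\Delta)\|\le e/2 .$$
Here $\Phi^+$ is the pseudoinverse.

**Lemma A.1.** *At an $a$-good point, $ae\le34\kappa g$, where $g^2=\|E\|_F^2+\|\nabla_\theta\ell\|_F^2$. If $\gamma\le\lambda$ and the flow is $a$-good on $[t_0,t]$, then*
$$e(t)\le e(t_0)\exp\Big(-\frac{\gamma a^2(t-t_0)}{(34\kappa)^2}\Big),\qquad \int_{t_0}^t\|\dot\theta\|_F\le\frac{34\kappa}{a}\,e(t_0).$$

*Proof.* Put $S'=S-SV^\top\Phi^+US$, so that $US'V^\top=X-X\Phi^+X$. Expanding $X=\Phi+\Delta$ gives
$$\begin{aligned}\Delta&=US'V^\top+\Phi\Phi^+\Delta+\Delta\Phi^+\Phi+\Delta\Phi^+\Delta\\&=US'V^\top+X\Phi^+\Delta+\Delta\Phi^+X-\Delta\Phi^+\Delta .\end{aligned}\tag{4}$$
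The first line shows that $\|S'\|_F\le16\|\Delta\|_F$. Pairing the second line with $R$ gives
$$e^2\le\|\Delta\|_F\big(16\|E\|_F+2\kappa\|\nabla_U\ell\|_F+2\kappa\|\nabla_V\ell\|_F\big)+\frac{e^2}{2}\le\frac{17\kappa g e}{a}+\frac{e^2}2 .$$
This is the first claim. By (3), $-e\dot e\ge\gamma g^2$, so $-\dot e\ge\gamma ag/(34\kappa)$. The other two claims follow from $g\ge ae/(34\kappa)$ and $\gamma g\ge\|\dot\theta\|_F$. ∎

**Lemma A.2.** *If $S\mapsto\mathcal A(U_0SV_0^\top)$ maps onto the range of $\mathcal A$, then the flow interpolates in place.*

*Proof.* The adjoint of this map is injective on the range of $\mathcal A$. Hence there are $a>0$ and a neighborhood of $\theta_0$ in which $\|E\|_F\ge ae$ for every $S$. While $\theta$ stays there, (3) gives $-\dot\ell\ge\lambda a^2e^2$. Thus $e$ decays exponentially and $\int(-\dot\ell)^{1/2}\,dt\le e(0)/(a\sqrt\lambda)$.

By (3), the path of the core has finite length, and that of $\theta$ has length at most $\sqrt{\gamma/\lambda}\,e(0)/a$. For small $\gamma$, the flow therefore stays in the neighborhood and converges, and $\theta(\infty)\to\theta_0$ as $\gamma\to0$. Finally, $\min_S\|USV^\top-\Phi\|_F$ is continuous at $\theta_0$. ∎

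### A.2 Proof of Theorem 2.1

The map in Lemma A.2 is an $m\times k^2$ Gaussian matrix. It is almost surely onto when $k^2\ge m$, which proves (b).

For (a), we use Gordon's (1988) inequalities. If a subset of the unit sphere has Gaussian width $w$, then each of
$$\sqrt m\,\inf\|\mathcal AZ\|\ge\sqrt{m-1}-w-s,\qquad \sqrt m\,\sup\|\mathcal AZ\|\le\sqrt m+w+s$$
holds on that set with probability at least $1-e^{-s^2/2}$.

Let $\mathcal K$ be the cone of matrices $U_0SV_0^\top+Z$ with $\operatorname{rank}Z\le2r$. Each element is the orthogonal sum of a matrix $U_0S''V_0^\top$ and a matrix of rank at most $4r$. The unit elements of $\mathcal K$ thus have width at most $k+4\sqrt{rd}$. The unit matrices of rank at most $2r$ have width at most $4\sqrt{rd}$. Take $a=\alpha/8$, $s=a\sqrt m$ and $C$ large. With the stated probability,
$$\|\mathcal AZ\|\ge2a\|Z\|_F\quad(Z\in\mathcal K),\qquad \|\mathcal AZ\|\le2\|Z\|_F\quad(\operatorname{rank}Z\le2r).$$
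The second bound implies $\|\mathcal AZ\|\le2\|Z\|_*$ for every $Z$.

*Good points.* Suppose $\|\theta-\theta_0\|_F\le a/48$, and let $P,Q$ project onto the ranges of $U,V$. Write $P\Delta Q=US''V^\top$, so that $\|S''\|_F\le4\|\Delta\|_F$. Then
$$\Delta=\big(U_0S''V_0^\top+P\Phi Q-\Phi\big)+N,\qquad N=(U-U_0)S''V^\top+U_0S''(V-V_0)^\top .$$
The bracket lies in $\mathcal K$. Since $\|AB\|_*\le\|A\|_F\|B\|_F$, we have $\|N\|_*\le a\|\Delta\|_F/4$. Therefore
$$e\ge2a\|\Delta\|_F-4\|N\|_*\ge a\|\Delta\|_F .$$
Also $\|\mathcal A(\Delta\Phi^+\Delta)\|\le2\kappa e^2/a^2$. The point is thus $a$-good whenever $e\le a^2/(4\kappa)$.

*Reaching them.* Put $\omega^2=\ell_0\sqrt{\gamma/\lambda}$, so that $\omega\le c^{1/4}/\kappa$. By (3) and Cauchy–Schwarz, $\|\theta-\theta_0\|_F\le\omega$ on $[0,t_1]$, and $\|E\|_F\le\omega$ at some time $t_0\le t_1$. Let $S_0=U_0^\top\Phi V_0$. At time $t_0$, the matrix $US_0V^\top-\Phi$ has rank at most $2r$ and Frobenius norm at most $\beta+3\omega$. Hence
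$$e^2=\langle E,S-S_0\rangle+\langle\mathcal A\Delta,\mathcal A(US_0V^\top-\Phi)\rangle\le4\omega\Big(\frac ea+\beta+3\omega\Big)+2e(\beta+3\omega).$$
It follows that $e(t_0)=O((\beta+\omega)/a)$.

For small $c$, we get $e(t_0)<a^2/(4\kappa)$ and $\omega+34\kappa e(t_0)/a<a/48$. By Lemma A.1, the flow then stays $a$-good forever, and $\|\Delta\|_F\le e/a$ decays as claimed. ∎

### A.3 Proof of Theorem 3.1(a)

**Conventions.** Put $\rho=K^{-C_1}$ and $\delta=\rho^4$, where $C_1$ is a large absolute constant. We write $x\lesssim y$ if $x\le K^{C'}y$ for an absolute constant $C'$ that does not depend on $C_1$. Thus $x\lesssim\rho y$ with $y>0$ implies $x<y$. Taking $C\ge16C_1$ and using $m\le d^2$, we have
$$\max\Big\{\frac1{\sqrt d},\frac1{\sqrt{pd}},\frac kd,\frac k{\sqrt m}\Big\}\le\delta^2,\qquad \gamma\le\frac{\lambda\delta^2}{d(1+\ell_0)} .\tag{5}$$
"With high probability" means with failure probability at most $d^{-10}$. We use fewer than $d^5$ such events.

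Let $Z_i$ denote row $i$ of $Z$, and let $\|Z\|_{2,\infty}$ be the largest row norm. Put
$$|Z|_i=\|Z_i\|+\|(\mathcal AZ)_i\| ,$$
and let $|Z|$ be the maximum of these quantities and their column analogues. Let $\mathcal A_i$ be $\mathcal A$ with row $i$ erased. Every construction for rows is also made for columns, and we give the arguments for rows. The letter $\mathcal B$ denotes $\mathcal A$ or any of its erased versions.

Besides standard Gaussian norm bounds, we use three published results.

- *Matrix Chernoff* (Tropp, 2012). If independent positive semidefinite matrices of norm at most $b$ have expected sum $I_n$, then their sum has spectrum in $[\frac12,2]$, except with probability $2ne^{-1/(8b)}$.
- *Bernstein* (Tropp, 2012). A sum of independent centered matrices of size at most $d\times d$, with norms at most $b$ and total variance parameter $v$, has norm $\lesssim\sqrt v+b$ with high probability.
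- *Wedin* (1972). Suppose $\sigma_r(Y)-\sigma_{r+1}(Y')\ge g>0$. The sines of the angles between the top-$r$ singular subspaces of $Y$ and $Y'$ have Euclidean norm at most $(\|(Y-Y')\hat V\|_F+\|(Y-Y')^\top\hat U\|_F)/g$.

Our reference point is
$$\bar\theta=(\bar U,\bar V)=([U_\star,G],[V_\star,H]),\qquad \bar S=\operatorname{diag}(\Sigma,0),$$
so that $\bar U\bar S\bar V^\top=\Phi$. Let $\mathcal R=\{\theta:\|\theta-\bar\theta\|_{2,\infty}\le\rho/\sqrt d\}$.

**Lemma A.3 (Concentration).** *With high probability, the following hold for all $\theta\in\mathcal R$, all $\mathcal B$, and all matrices $A,B,S,Z$.*

1. *$\|\mathcal A(AB^\top)\|\le\sqrt{2d}\,\min\{\|A\|_F\|B\|_{2,\infty},\|A\|_{2,\infty}\|B\|_F\}$ and $\|\mathcal B^*\mathcal BZ\|\le\sqrt{2d}\,|Z|$.*
2. *$\|U^\top U-I\|+\|V^\top V-I\|\lesssim\rho$, $\ \|\theta\|_{2,\infty}\lesssim\delta$, and $|USV^\top|\lesssim\delta\|S\|_F$.*
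3. *$\frac12\|S\|_F\le\|\mathcal B(USV^\top)\|\le2\|S\|_F$.*
4. *If $|USV^\top-\Phi|\le\rho/\sqrt d$, then $(\theta,S)$ is $\frac12$-good, $\|S\|\lesssim1$, and $\|US\|_{2,\infty}+\|VS^\top\|_{2,\infty}\lesssim1/\sqrt d$. Moreover, $\|(\mathcal A^*w)VS^\top\|_F+\|(\mathcal A^*w)^\top US\|_F\lesssim\|w\|$ for all $w$.*

*Proof.* With high probability, every row and column contains at most $2pd$ observations. This gives the first bound in part 1. It also bounds the $\ell_1$ norm of each row and column of $\mathcal B^*\mathcal BZ$ by $\sqrt{2d}\,|Z|$, and Schur's test gives the second bound.

Gaussian norm bounds give $\|\bar U^\top\bar U-I\|+\|\bar U\|_{2,\infty}\lesssim\sqrt{k/d}$, and likewise for $\bar V$. Conditionally on $\Omega$, they also give
$$p^{-1/2}\|\operatorname{diag}(\Omega_i)\bar V\|\lesssim1+\sqrt{k/(pd)} .$$
Replacing $\bar V$ by $V$ changes the left side by at most $\sqrt2\rho$. Hence $|USV^\top|_i\lesssim(\sqrt{k/d}+k/\sqrt m)\|S\|_F$, and part 2 follows from (5).

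Let $\mathcal T=\{U_\star A^\top+BV_\star^\top\}$ and $\mathcal M=\mathcal T+\{\bar US\bar V^\top\}$. The orthogonal complement of $\mathcal T$ in $\mathcal M$ is contained in $\{\bar US\bar V^\top\}$. Therefore
$$\|P_{\mathcal M}(e_ie_j^\top)\|_F^2\lesssim\frac1d+\frac{k^2}{d^2}\lesssim\delta^4p .$$
Matrix Chernoff, applied conditionally on $G,H$, gives
$$\tfrac12\|Z\|_F^2\le\|\mathcal AZ\|^2\le2\|Z\|_F^2\qquad(Z\in\mathcal M).\tag{6}$$
By part 1, the matrix $Z=USV^\top-\bar US\bar V^\top=(U-\bar U)SV^\top+\bar US(V-\bar V)^\top$ satisfies
$$\|Z\|_F+\|\mathcal AZ\|\lesssim\rho\|S\|_F .\tag{7}$$
Now (6), (7) and part 2 prove part 3.

In part 4 we have $\|\Delta\|_F\le\rho$. By part 1,
$$\|\Delta\Phi^+\Delta\|_F+\|\mathcal A(\Delta\Phi^+\Delta)\|\lesssim\rho\|\Delta\|_F .$$
Apply (7) to $S'$ in the first line of (4). This writes $\Delta$ as an element of $\mathcal M$ plus a remainder $Z$ with $\|Z\|_F+\|\mathcal AZ\|\lesssim\rho\|\Delta\|_F$. By (6), $e\ge\|\Delta\|_F/2$, so the point is $\frac12$-good.

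The bounds on $S$ and on the rows follow from $US=XV(V^\top V)^{-1}$, its transposed analogue, and the incoherence of $\Phi$. The last bound follows from part 1 by duality. ∎

For $\theta\in\mathcal R$, let $S_{\mathcal B}(\theta)$ minimize $\frac12\|\mathcal B(USV^\top-\Phi)\|^2$ over $S$. Let $F_{\mathcal B}(\theta)$ be the minimum and $\Delta_{\mathcal B}(\theta)$ the resulting error matrix. By part 3 these are well defined and smooth. The gradient of $F_{\mathcal B}$ is $(RVS^\top,R^\top US)$, with $S=S_{\mathcal B}$ and $R=\mathcal B^*\mathcal B\Delta_{\mathcal B}$. Set
$$b(\theta)=\sqrt d\,\big(\|\theta-\bar\theta\|_{2,\infty}+|\Delta_{\mathcal A}(\theta)|\big).$$

**Lemma A.4 (Stability).** *Suppose $b(\theta)\le\rho^3$. Then*
$$\|S_{\mathcal B}(\theta)-S_{\mathcal A}(\theta)\|_F+\|\nabla F_{\mathcal B}(\theta)-\nabla F_{\mathcal A}(\theta)\|_F\lesssim\rho^3/\sqrt d .\tag{8}$$
*On the Frobenius ball of radius $\rho^2/\sqrt d$ around $\theta$, we have $|\Delta_{\mathcal B}|\le\rho/\sqrt d$. There the maps $S_{\mathcal B}$, $\Delta_{\mathcal B}$ and $\mathcal A\Delta_{\mathcal B}$ have Lipschitz constants $\lesssim1$, and $-\lambda_{\min}(\nabla^2F_{\mathcal B})\lesssim\rho$.*

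*Proof.* At $S_{\mathcal A}$, the core gradient of the $\mathcal A_i$-loss is minus the contribution of row $i$. Its norm is at most $2|\Delta_{\mathcal A}|$. The loss is $\frac14$-strongly convex in $S$, so $\|S_{\mathcal B}-S_{\mathcal A}\|_F\le8|\Delta_{\mathcal A}|$.

Consequently $|\Delta_{\mathcal B}|\lesssim\rho^3/\sqrt d$, and $w=\mathcal A\Delta_{\mathcal A}-\mathcal B\Delta_{\mathcal B}$ has norm $\lesssim\rho^3/\sqrt d$. We have
$$\nabla_UF_{\mathcal A}-\nabla_UF_{\mathcal B}=(\mathcal A^*w)VS_{\mathcal A}^\top+(\mathcal B^*\mathcal B\Delta_{\mathcal B})V(S_{\mathcal A}-S_{\mathcal B})^\top ,$$
and similarly for $V$. Parts 1 and 4 of Lemma A.3 now give (8).

Next consider a point of $\mathcal R$ where $|\Delta_{\mathcal B}|\le\rho/\sqrt d$, so that $\|R\|\le\sqrt2\rho$. Differentiate in a unit direction $(A,B)$, and put $Z=ASV^\top+USB^\top$. Lemma A.3 gives $\|Z\|_F+\|\mathcal AZ\|\lesssim1$. Differentiating the normal equation $U^\top RV=0$ gives
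$$U^\top\mathcal B^*\mathcal B(U\dot SV^\top)V=-U^\top\mathcal B^*\mathcal B(Z)V-A^\top RV-U^\top RB .$$
Hence $\|\dot S\|_F\lesssim1$, and so $\|\dot\Delta\|_F+\|\mathcal A\dot\Delta\|\lesssim1$. The second derivative of $F_{\mathcal B}$ is
$$\|\mathcal B\dot\Delta\|^2+2\langle R,\ A\dot SV^\top+ASB^\top+U\dot SB^\top\rangle .$$
The matrix paired with $R$ has nuclear norm $\lesssim1$, which proves the Hessian bound at this point.

Along any radius of the ball, these derivative bounds keep $|\Delta_{\mathcal B}|\lesssim\rho^2/\sqrt d$. By continuity, they hold on the whole ball. ∎

Let $Y^{(i)}$ be $Y$ with row $i$ replaced by $\Phi_i$. Choose $\hat U$ to be the polar factor of the projection of $U_\star$ onto the top-$r$ left singular subspace of $Y$. Choose $\hat V$ likewise, and put $\hat\theta=([\hat U,G],[\hat V,H])$. Define $\hat\theta^{(i)}$ from $Y^{(i)}$ in the same way.

**Lemma A.5 (Initialization).** *With high probability,*
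$$\|\hat\theta-\bar\theta\|_{2,\infty}+\max_i\|\hat\theta^{(i)}-\hat\theta\|_F\lesssim\delta/\sqrt d .$$

*Proof.* Write the left side as $x/\sqrt d$, and let $n_i=(Y-\Phi)_i$. The entries of $\Phi$ are at most $\mu r/d$ in absolute value, so Bernstein gives $\|Y^{(i)}-\Phi\|\le\|Y-\Phi\|\lesssim\delta$. By Wedin, all the chosen bases are within $\lesssim\delta$ of $U_\star,V_\star$. In this range the polar factor is Lipschitz.

Since $n_i$ is independent of $\hat V^{(i)}$, Bernstein also gives
$$\|n_i\hat V^{(i)}\|\lesssim\frac1{d\sqrt p}+\frac{\|\hat V^{(i)}\|_{2,\infty}}{pd}\lesssim\frac{\delta(1+x)}{\sqrt d}.$$
As $\|n_i\|\lesssim\delta$, it follows that
$$\|n_i\hat V\|+\|n_i\|\,\|\hat U_i\|\lesssim\delta(1+x)/\sqrt d .$$
By Wedin, the same bound holds for $\|\hat\theta^{(i)}-\hat\theta\|_F$.

The matrix $\hat S=\hat U^\top Y\hat V$ is within $\lesssim\delta$ of $\Sigma$, and $\hat U=Y\hat V\hat S^{-1}$. Thus
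$$\hat U_i-(U_\star)_i=(U_\star)_i\big(\Sigma V_\star^\top\hat V\hat S^{-1}-I\big)+n_i\hat V\hat S^{-1}$$
obeys that bound too. Hence $x\lesssim\delta(1+x)$, and so $x\lesssim\delta$. ∎

**The reduced flow.** Write $U_0=[\hat U,G]J_U$ and $V_0=[\hat V,H]J_V$. We change coordinates from $(U,V,S)$ to $(UJ_U^{-1},VJ_V^{-1},J_USJ_V^\top)$, which leaves $X$ unchanged. The singular values of $J_U,J_V$ are within $\lesssim\rho$ of one.

In the time variable $\tau=\gamma t$, the outer factors now start at $\hat\theta$ and have velocity $-(\nabla_\theta\ell)\Gamma$. Here $\Gamma=(\Gamma_U,\Gamma_V)$ is the pair of Gram matrices of $\hat\theta$, acting factor by factor. We compare this motion with the reduced flow
$$\theta'=-\nabla F_{\mathcal A}(\theta)\Gamma,\qquad\theta(0)=\hat\theta ,\tag{9}$$
which does not depend on the depth, the scales, $\gamma$, or the choice of bases. We run it until $T=1+C_2\kappa^2\log d$, where $C_2$ is a large absolute constant.

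We use the following comparison principle twice. Suppose $b(\theta(\tau))\le\rho^3$ on an interval $[0,\tau_0]\subset[0,T]$. Let $\tilde\Gamma$ be a constant pair of symmetric matrices with spectrum in $[\frac12,2]$. Suppose that $\theta$ and another path $\tilde\theta$ follow the vector field $-\nabla F_{\mathcal B}\tilde\Gamma$ up to errors $\xi$ and $\tilde\xi$. Then, as long as the paths are within $\rho^2/\sqrt d$ of each other,
$$\|\tilde\theta(\tau)-\theta(\tau)\|_F\lesssim\|\tilde\theta(0)-\theta(0)\|_F+\int_0^\tau\|\tilde\xi-\xi\|_F .\tag{10}$$
To see this, differentiate $\|(\tilde\theta-\theta)\tilde\Gamma^{-1/2}\|_F^2$, use the Hessian bound of Lemma A.4, and apply Grönwall's inequality. The exponent is $\lesssim\rho T$, so it is less than one.

**Lemma A.6.** *With high probability, the flow (9) exists on $[0,T]$ and satisfies $b(\theta)\lesssim\delta$ there. On $[T-1,T]$ it satisfies $e+\|\Delta\|_F\lesssim\delta/\sqrt d$.*

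*Proof.* Here $S=S_{\mathcal A}(\theta)$. Let $\Gamma^{(i)}$ be the Gram matrices of $\hat\theta^{(i)}$ after row $i$ of its left factor is deleted. Let $\theta^{(i)}$ be the maximal solution of
$$(\theta^{(i)})'=-\nabla F_{\mathcal A_i}(\theta^{(i)})\Gamma^{(i)},\qquad\theta^{(i)}(0)=\hat\theta^{(i)},$$
in the open set where the $\mathcal A_i$-loss has a unique minimizing core. Call that core $S^{(i)}$. Extend both paths to $[-1,0]$ by straight segments starting at $\bar\theta$.

The function $F_{\mathcal A_i}$ does not involve row $i$ of $U$. Hence
$$N^{(i)}=S^{(i)}(V^{(i)})^\top-\bar S\bar V^\top$$
is independent of both $G_i$ and $\Omega_i$. We set $N^{(i)}=0$ wherever it is undefined.

Fix a time and condition on $N^{(i)}$. With high probability, each entry of $\bar U_iN^{(i)}$ is $\lesssim d^{-1/2}$ times the norm of the corresponding column of $N^{(i)}$. Applying Bernstein to the sum of the observed squared column norms gives
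$$|\bar UN^{(i)}|_i\lesssim d^{-1/2}\big(\|N^{(i)}\|_F+p^{-1/2}\|(N^{(i)})^\top\|_{2,\infty}\big).\tag{11}$$
Assume (11) for all $i$ and all times in $d^{-1}\mathbb Z\cap[-1,T]$. The rest of the proof is deterministic.

We have $b(\theta(-1))=0$. By continuity, it suffices to show that $b\le\rho^3$ on $[-1,\tau_0]$, with $\tau_0\le T$, implies $b\lesssim\delta$ on that interval.

*Step 1: Frobenius bounds.* Put $N=SV^\top-\bar S\bar V^\top$. The rows of $V\bar S^\top$ and $\bar U\bar S$ have norm $\lesssim1/\sqrt d$. Lemma A.3 therefore gives $\|\mathcal A(U\bar SV^\top-\Phi)\|\lesssim\|\theta-\bar\theta\|_F$. Since $S$ is optimal,
$$e+\|S-\bar S\|_F+\|N\|_F\lesssim\|\theta-\bar\theta\|_F .$$
For $\tau\le0$, the right side is $\lesssim\delta$ by Lemma A.5.

For $\tau\ge0$, Lemma A.1 with $E=0$ gives $e\le68\kappa\|\nabla F_{\mathcal A}\|_F$. We also have $-ee'\ge\frac12\|\nabla F_{\mathcal A}\|_F^2$ and $\|\theta'\|_F\le2\|\nabla F_{\mathcal A}\|_F$. As in that lemma, the path has length $\lesssim\delta$, and
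$$\|\Delta\|_F\le2e\lesssim\delta\exp(-c\tau/\kappa^2).\tag{12}$$
Thus $\|N\|_F\lesssim\delta$ throughout. Part 4 of Lemma A.3 also gives $\|\nabla F_{\mathcal A}\|_F\lesssim1$, so $\theta$ has speed $\lesssim1$.

*Step 2: The leave-one-out paths stay close.* Let $u$ be row $i$ of $[\hat U,G]$. By Lemma A.5, $\Gamma-\Gamma^{(i)}$ equals $(u^\top u,0)$ plus a term of norm $\lesssim\delta/\sqrt d$. We have $\|u\|\lesssim\delta$ and
$$\|uS\|\le\|U_iS\|+\|u-U_i\|\,\|S\|\lesssim1/\sqrt d .$$
Hence $\|RVS^\top u^\top u\|_F\lesssim\delta/\sqrt d$.

Together with (8), this shows that $\theta$ solves the equation of $\theta^{(i)}$ up to an error $\lesssim\rho^3/\sqrt d$. Use (10) for $\tau\ge0$, Lemma A.5 for $\tau\le0$, and then Lemma A.4. We find that $\theta^{(i)}$ exists on $[-1,\tau_0]$ and
$$\|\theta^{(i)}-\theta\|_F+\|S^{(i)}-S\|_F\lesssim\rho^3/\sqrt d .$$

*Step 3: The reference row fits well.* Fix $\tau\le\tau_0$. Let $S^\flat,V^\flat,N^\flat$ be the values of $S^{(i)},V^{(i)},N^{(i)}$ at the last grid time not exceeding $\tau$. Steps 1 and 2 and Lemma A.4 give
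$$\|S^\flat-S\|_F+\|V^\flat-V\|_F\lesssim1/\sqrt d .$$
Hence $\|N^\flat\|_F\lesssim\delta$, and the columns of $N^\flat$ have norm $\lesssim1/\sqrt d$. By (11) and (5), $|\bar UN^\flat|_i\lesssim\delta/\sqrt d$. Moreover,
$$\bar U(N-N^\flat)=\bar US(V-V^\flat)^\top+\bar U(S-S^\flat)(V^\flat)^\top .$$
Since $\|\bar U_iS\|\lesssim1/\sqrt d$, the first term has $|\cdot|_i\lesssim1/(d\sqrt p)\le\delta/\sqrt d$. The second obeys the same bound by part 2 of Lemma A.3, because $(\bar U,V^\flat)\in\mathcal R$. Thus $\bar\Delta:=\bar USV^\top-\Phi=\bar UN$ satisfies
$$|\bar\Delta|_i\lesssim\delta/\sqrt d .$$

*Step 4: The trained row stays near the reference row.* Let $h=U_i-\bar U_i$, so that $\Delta_i-\bar\Delta_i=hSV^\top$. For $\tau\ge0$,
$$\frac12\frac{d}{d\tau}\|h\Gamma_U^{-1/2}\|^2=-\big\langle(\mathcal A\Delta)_i,\ (\mathcal A\Delta)_i-(\mathcal A\bar\Delta)_i\big\rangle\le\tfrac14|\bar\Delta|_i^2 .$$
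With Lemma A.5 and $T\lesssim1$, this gives $\|h\|\lesssim\delta/\sqrt d$ on $[-1,\tau_0]$. Parts 1 and 4 of Lemma A.3 then give $|\Delta|_i\lesssim|\bar\Delta|_i+\|h\|\lesssim\delta/\sqrt d$.

This proves $b\lesssim\delta$ and closes the continuity argument. The last claim follows from (12) and the choice of $T$. ∎

*Proof of Theorem 3.1(a).* Let $(\tilde\theta,\tilde S)$ be the actual flow (2) in the new coordinates. From now on, $E$, $e$ and $\Delta$ refer to it. By (3) and (5),
$$\int_0^\infty\|E\|_F^2\,d\tau\lesssim\gamma\ell_0/\lambda\le\delta^2/d .\tag{13}$$
Suppose $\tilde\theta=(U,V)$ is within $\rho^2/\sqrt d$ of the reduced flow. Put $S=S_{\mathcal A}(\tilde\theta)$ and $D=\tilde S-S$. Strong convexity gives $\|D\|_F\le4\|E\|_F$. With $R'=\mathcal A^*\mathcal A(UDV^\top)$, we have
$$\nabla_U\ell-\nabla_UF_{\mathcal A}=R'VS^\top+(\mathcal A^*\mathcal A\Delta_{\mathcal A})VD^\top+R'VD^\top .$$
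By Lemmas A.3 and A.4, the first two terms have norm $\lesssim\|E\|_F$. The last has norm $\lesssim p^{-1/2}\|E\|_F^2\le\sqrt d\,\|E\|_F^2$. The same holds for $V$.

By (13), these errors integrate over $[0,T]$ to $\lesssim\delta/\sqrt d$. Hence (10) gives $\|\tilde\theta-\theta\|_F\lesssim\delta/\sqrt d$ on all of $[0,T]$.

By (13), there is a time in $[T-1,T]$ at which $\|E\|_F\lesssim\delta/\sqrt d$. At that time, Lemmas A.4 and A.6 give
$$\|\tilde\theta-\bar\theta\|_{2,\infty}+e+\|\Delta\|_F\lesssim\delta/\sqrt d .$$
As long as $\tilde\theta\in\mathcal R$ and $|\Delta|\le\rho/\sqrt d$, the flow is $\frac12$-good in either system of coordinates. Lemma A.1, applied in the original coordinates, bounds all further motion of $\tilde\theta$ by $\lesssim\delta/\sqrt d$. It also keeps $|\Delta|\le3e\lesssim\delta/\sqrt d$. Neither condition can therefore fail, and Lemma A.1 gives the claimed decay for all later times. ∎

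### A.4 Proof of Theorem 3.1(b)

By Lemma A.2, it suffices to show that the tensors $G_i\otimes H_j$, over the observed pairs $(i,j)$, are linearly independent. This is the nonvanishing of a polynomial in $(G,H)$. It therefore holds almost surely if it holds for one choice of $(G,H)$.

Put $n=k-r$ and $q=\lceil4\log_2d\rceil$. For large $C$ we have $n^2\ge18qm$, and hence $n\ge q$. Fix a partition of the rows into $\lfloor n/q\rfloor$ groups, each of size at most $3qd/n$.

The number of observations in a group has mean at most $3qm/n\le n/6$. The number in one column of a group has mean at most $3qm/(nd)\le q/6$. A binomial variable exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. So, except with probability $(d^2+d)d^{-4}\le1/d$, every group has at most $n$ observations and at most $q$ in each column.

Assign to each group its own $q$ coordinates of $\mathbb R^n$. Choose the rows $G_i$ of that group in those coordinates, with any $q$ of them independent. Choose $H$ with any $n$ rows independent.

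A linear relation among the tensors splits over the groups. Within a group it splits over the columns, since at most $n$ columns occur. Within a column it is trivial, since at most $q$ rows occur. ∎

### A.5 Gradient descent

Under the hypotheses of either part (a), the loss decays exponentially. By (3), the flow has finite length and converges to a parameter vector $\Theta_\infty$ with $X=\Phi$.

The proofs above show that all points in a small ball around $\Theta_\infty$ are good. By continuity of singular values, we may also assume $\|\nabla_{W_{l_*}}\ell\|_F^2\ge\lambda\|E\|_F^2/2$ there. Lemma A.1 then gives $\|\nabla\ell\|^2\ge c'\ell$ on the ball, for some $c'>0$ depending on the instance.

Rescale $\theta$ by $\gamma^{-1/2}$, so that the discrete method is ordinary GD. For small steps, the descent lemma shows that $\ell$ decreases geometrically in the ball and that
$$\|\Theta_{n+1}-\Theta_n\|\le C'\big(\sqrt{\ell(\Theta_n)}-\sqrt{\ell(\Theta_{n+1})}\big),$$
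with $C'$ independent of the step size. Iterates that come close enough to $\Theta_\infty$ therefore never leave the ball. They do come that close when the step size is small, because GD approximates the flow on bounded time intervals. Since $\|\Delta\|_F\le e/a$ at good points, the iterates satisfy $X_n\to\Phi$. ∎
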